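# A Short Proof That Verifying Pufferfish Privacy Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pufferfish privacy bounds what the output of a mechanism reveals about a secret to an attacker with prior knowledge. Liu, Wang and Zhang state that verifying it in hidden Markov models is NP-hard. We give a short proof directly from satisfiability. A suitable prior turns the comparison of probabilities into the question of whether some output is impossible. One path per clause then shows that detecting a violation is NP-hard. A second, independent reduction maps satisfiable formulas to private mechanisms, so the theorem also holds in the strict many-one sense. Both reductions work for every fixed privacy budget $\epsilon>0$.

## 1 Introduction

Differential privacy [6] requires a randomized mechanism to behave almost identically on neighboring data sets. Pufferfish privacy [10] replaces neighbors by pairs of secrets and makes the attacker's prior knowledge explicit. Liu, Wang and Zhang [11] model discrete mechanisms as hidden Markov models (HMMs) and verify Pufferfish privacy with SMT solvers. Their main theorem says that this verification problem is NP-hard.

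Their argument evaluates a random clause on a random assignment and reports the result with noise. For $m$ clauses and $n$ variables it uses twelve families of states and $3n+2$ observations, and it computes what each clause contributes to a difference of probabilities. It also leaves a gap in the choice of budget, which we explain in Section 4.1.

In this paper we avoid that computation. We compare a source of uniformly random symbols with a few imitators. Each imitator either cannot produce a given sequence or produces it at least as often as the source. Privacy then depends only on whether some sequence defeats all imitators. The ingredients come from automata theory and are credited in Section 5.

The contributions are as follows.

1. We give a prior under which an instance is either $\epsilon$-private or not private for any budget (Section 4.2).
2. We replace the reduction of [11] by one with $mn+1$ states, two observations and deterministic transitions (Appendix 1).
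3. We reduce satisfiability to privacy itself, rather than to its failure, using one family of states and two absorbing states (Appendix 2).

The only outside results used in the proof are the NP-completeness of satisfiability and, in Appendix 2, Chebyshev's bound on the $n$-th prime.

## 2 Preliminaries

A *hidden Markov model* $H=((S,p),\Omega,o)$ has finite sets $S$ of states and $\Omega$ of observations. In state $s$ it emits an observation drawn from the distribution $o(s,\bullet)$ and moves to a state drawn from the distribution $p(s,\bullet)$. From an initial distribution $\pi$, the probability that the output begins with $\overline\omega=\omega_1\cdots\omega_k$ is

$$
\Pr(\overline\omega\mid\pi)=\sum_{s_1,\dots,s_k\in S}\pi(s_1)\,o(s_1,\omega_1)\prod_{t=2}^{k}p(s_{t-1},s_t)\,o(s_t,\omega_t).
$$

This expression is linear in $\pi$. We identify a state with the distribution concentrated on it. A state $s$ is *absorbing* if $p(s,s)=1$. Probabilities in an input are rationals written in binary.

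SAT asks whether a formula $F=C_1\wedge\dots\wedge C_m$ in conjunctive normal form over $x_1,\dots,x_n$ is satisfiable. It is NP-complete [4]. We treat clauses as sets of literals. As usual, we assume that $m,n\ge1$, that the clauses are distinct, and that no clause contains both a variable and its negation.

## 3 Pufferfish Privacy in Hidden Markov Models

A Pufferfish scenario consists of a set $\mathbb S$ of secrets, a set $\mathbb S_{\rm pairs}\subseteq\mathbb S\times\mathbb S$, and a set $\mathbb D$ of prior distributions on data sets. Secrets are statements about the data set.

**Definition 1 ([10]).** A mechanism $\mathcal M$ is *$\epsilon$-Pufferfish private* if

$$
\Pr(\mathcal M(\mathbf D)=r\mid\sigma,\theta)\le e^\epsilon\Pr(\mathcal M(\mathbf D)=r\mid\sigma',\theta)
$$

for every output $r$, every $\theta\in\mathbb D$, and every $(\sigma,\sigma')\in\mathbb S_{\rm pairs}$ whose two secrets have positive probability under $\theta$. Here the data set $\mathbf D$ is drawn from $\theta$.

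When the mechanism is an HMM, the data set determines the initial state and the outputs are the finite observation sequences [11]. Conditioning a prior on a secret thus gives an initial distribution.

Any two initial distributions $\pi,\tau$ arise in this way. Let a data set be a pair $(b,s)\in\{0,1\}\times S$, on which the mechanism runs $H$ from $s$. Take the secrets "$b=0$" and "$b=1$", paired in both orders, and the single prior $\theta(0,s)=\pi(s)/2$, $\theta(1,s)=\tau(s)/2$. We denote this instance by $(H,\pi,\tau)$. It is $\epsilon$-Pufferfish private, or *$\epsilon$-private* for short, exactly when

$$
e^{-\epsilon}\Pr(\overline\omega\mid\tau)\le\Pr(\overline\omega\mid\pi)\le e^{\epsilon}\Pr(\overline\omega\mid\tau)\qquad\text{for all }\overline\omega. \tag{1}
$$

## 4 Hardness of Pufferfish Verification

We state the theorem in Section 4.1 and prove the only estimate it needs in Section 4.2.

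### 4.1 The Verification Problem

**Definition 2 ([11]).** The *Pufferfish verification problem* takes a scenario, a budget $\epsilon>0$ and a mechanism given as an HMM. It asks whether the mechanism is $\epsilon$-Pufferfish private.

**Theorem 1.** *For every fixed $\epsilon>0$, Pufferfish verification is NP-hard. More precisely, from a formula $F$ one can compute in polynomial time*

*(a) an instance that violates $\epsilon$-privacy if and only if $F$ is satisfiable;*

*(b) an instance that satisfies $\epsilon$-privacy if and only if $F$ is satisfiable.*

Either part alone decides SAT with one call to a verifier. Part (a), proved in Appendix 1, is the direction pursued in [11]. Part (b), proved in Appendix 2, is NP-hardness under many-one reductions.

The argument of [11] needs a correction even for (a). In its model, an assignment falsifying $u$ of the $m$ clauses gives the probability ratios $(8m-3u)/(2m+3u)$ and its reciprocal. The value $4$ is attained exactly when $F$ is satisfiable, but it is never exceeded. So at the budget $\ln4$ chosen there, every instance is private. Lowering $e^\epsilon$ to $(8m-3)/(2m+3)$, for $m\ge2$, repairs the argument with a budget that depends on $F$. Our proof does not use that construction.

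### 4.2 Choosing the Prior Knowledge

Suppose we are given an HMM $H$, a state $\star$ (the source), and initial distributions $\tau_1,\dots,\tau_N$ (the imitators). Call a sequence $\overline\omega$

- *covered* if $\Pr(\overline\omega\mid\tau_i)\ge\Pr(\overline\omega\mid\star)$ for some $i$;
- *exposed* if $\Pr(\overline\omega\mid\star)>0$ and $\Pr(\overline\omega\mid\tau_i)=0$ for all $i$.

Under one secret we run a random imitator. Under the other we do the same, except that with a small probability we run the source. Precisely, let $d=\lceil1/\epsilon\rceil$ and

$$
\lambda=\frac1{dN+1},\qquad \tau=\frac1N\sum_{i=1}^N\tau_i,\qquad \pi=(1-\lambda)\,\tau+\lambda\,\star .
$$

**Lemma 1.** *If every sequence is covered, then $(H,\pi,\tau)$ is $\epsilon$-private. If some sequence is exposed, then it is not private for any budget.*

*Proof.* A covered sequence has $\Pr(\overline\omega\mid\star)\le N\Pr(\overline\omega\mid\tau)$. By linearity,

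$$
(1-\lambda)\Pr(\overline\omega\mid\tau)\le\Pr(\overline\omega\mid\pi)\le(1+\lambda N)\Pr(\overline\omega\mid\tau).
$$

Both $1/(1-\lambda)$ and $1+\lambda N$ are at most $1+1/d\le e^\epsilon$, which gives (1). An exposed sequence has positive probability from $\pi$ and probability zero from $\tau$. $\square$

## 5 Related Work

*Complexity of privacy verification.* The problem and the NP-hardness statement are due to Liu et al. [11], whose construction adapts one of Papadimitriou and Tsitsiklis [12]. Gaboardi et al. [8] showed that deciding pure differential privacy of loop-free programs is $\mathbf{coNP}^{\#\mathbf P}$-complete. Bun et al. [2] proved PSPACE-completeness for Boolean programs with loops. Such programs describe their state spaces succinctly, whereas an HMM lists its states.

*Comparing probabilistic models.* Chistikov et al. [3] studied ratios of word probabilities in labelled Markov chains. They derived undecidability from the emptiness problem for probabilistic automata, and coNP-hardness over one letter from universality of unary automata. Mixing one distribution into the other to control the ratio, as in Lemma 1, appears in their Lemma 3.3 and Construction 4.5. Darwin and Kiefer [5] derived PSPACE-hardness results on likelihood ratios in HMMs from matrix mortality. These proofs start from hard problems about automata or matrices, while ours starts from SAT. Feng et al. [7] reduced #3SAT to computing the total variation distance between mixtures of subcubes, the kind of distribution used in Appendix 1.

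*Reductions for finite automata.* Representing a clause by the words that falsify it is the classical reduction for inequivalence of regular expressions without stars; see Stockmeyer and Meyer [13]. Appendix 1 puts probabilities on it. Appendix 2 takes its plan from the reduction of SAT to opacity by Balun et al. [1, Theorem 8], in which a word names a false clause for every assignment and each variable is checked separately. They enumerate assignments with a binary counter driven by Zimin words. We use residues modulo primes instead, an encoding from [13, Theorem 6.1], so there are no carries to check.

## Appendix 1

*Proof of Theorem 1(a).*

*Construction.* Let $\Omega=\{0,1\}$. The state $\star$ is absorbing and emits a fair bit. For each clause $C_i$ add a path

$$
(i,1)\to(i,2)\to\dots\to(i,n)\to\star
$$

whose transitions have probability $1$. The state $(i,j)$ emits $0$ if $x_j\in C_i$, emits $1$ if $\neg x_j\in C_i$, and emits a fair bit otherwise. Put $\tau_i=(i,1)$ and form the instance of Section 4.2 with $N=m$. It has $mn+1$ states and is computable in polynomial time.

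*Reduction.* Read $\overline\omega\in\{0,1\}^k$ as the possibly partial assignment $x_j=\omega_j$ for $j\le\min(k,n)$. We have $\Pr(\overline\omega\mid\star)=2^{-k}$. The probability $\Pr(\overline\omega\mid\tau_i)$ is a product of $k$ factors from $\{0,\frac12,1\}$. It is $0$ if $\overline\omega$ makes a literal of $C_i$ true, and at least $2^{-k}$ otherwise.

If $F$ is satisfiable, a satisfying assignment is therefore exposed. If $F$ is unsatisfiable, every sequence leaves some clause without a true literal and is therefore covered. Lemma 1 completes the proof. $\square$

*Example 1.* Take the formula $(x_1\vee\neg x_2)\wedge\neg x_1$ used as an illustration in [11]. The output of the first path begins with $01$, and that of the second with $10$ or $11$. The remaining sequence $00$ is exposed, and it is the satisfying assignment. $\blacksquare$

## Appendix 2

*Proof of Theorem 1(b).* This time an exposed sequence will name a false clause for every assignment.

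Add an unused variable to $F$, and then add the clause $Z$ consisting of the negations of all variables. This preserves satisfiability, since the new variable can be set to false. From now on $F$ denotes the enlarged formula, with variables $x_1,\dots,x_n$ and a set $\Sigma$ of $m$ clauses.

Let $q_1,\dots,q_n$ be the first $n$ primes and $Q$ their product. For $t\ge1$, let $\alpha_t$ be the assignment that makes $x_j$ true exactly when $q_j$ divides $t$. Every assignment occurs among $\alpha_1,\dots,\alpha_Q$: take $t$ to be the product of the primes of its true variables. Moreover, $\alpha_t$ falsifies $Z$ exactly when $Q$ divides $t$.

*Construction.* Let $\Omega=\Sigma\cup\{\bot\}$. There are two absorbing states: $\star$ emits a uniformly random clause, and $\dagger$ emits $\bot$. The other states are the triples $(j,r,C)$ with $1\le j\le n$, $r\in\mathbb Z/q_j\mathbb Z$ and $C\in\Sigma$. Such a state emits $C$. Writing $\ell=x_j$ if $r=0$ and $\ell=\neg x_j$ otherwise, it then moves

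1. to $\star$, if $\ell\in C$;
2. to $\dagger$, if $\ell\notin C$ and $C=Z$;
3. to $(j,r+1,C')$ with $C'\in\Sigma$ uniformly random, in all other cases.

Let $\tau_j$ be uniform on $\{(j,1,C):C\in\Sigma\}$, and form the instance of Section 4.2 with $N=n$. By Chebyshev's bound $q_n=O(n\log n)$ [9, Theorem 9], it has $O(mn^2\log n)$ states and is computable in polynomial time.

*Reduction.* If imitator $j$ is still in a triple at step $t$, then $\ell$ is the literal on $x_j$ that $\alpha_t$ makes true. Whether and when it reaches $\dagger$ is determined by the clauses it has emitted. Until then it emits independent uniform clauses, as $\star$ does. Say that it *rejects* $\overline\omega\in\Sigma^k$ if emitting a proper prefix of $\overline\omega$ sends it to $\dagger$. Then

$$
\Pr(\overline\omega\mid\tau_j)=
\begin{cases}
0&\text{if imitator } j \text{ rejects }\overline\omega,\\
m^{-k}=\Pr(\overline\omega\mid\star)&\text{otherwise.}
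\end{cases}
$$

So a sequence of clauses is exposed if all imitators reject it, and covered otherwise. Sequences containing $\bot$ are covered because $\star$ cannot emit them. By Lemma 1, it remains to show that some sequence is rejected by all imitators if and only if $F$ is unsatisfiable.

Suppose $F$ is unsatisfiable. For $1\le t<Q$ choose a clause $\omega_t$ falsified by $\alpha_t$; it cannot be $Z$. Put $\omega_Q=Z$, which $\alpha_Q$ falsifies. Along this sequence rule 1 never applies, so every imitator moves to $\dagger$ after step $Q$. All of them reject $\omega_1\cdots\omega_QZ$.

Conversely, suppose all imitators reject $\overline\omega$. An imitator can enter $\dagger$ only on emitting $Z$, and after its first $Z$ it is in an absorbing state. Hence all imitators apply rule 2 at the position $T$ of the first $Z$ in $\overline\omega$, and none applies rule 1 at any step $t\le T$. Since there is an imitator for every variable, $\alpha_t$ falsifies $\omega_t$ for all $t\le T$. In particular $\alpha_T$ falsifies $Z$, so $T\ge Q$. Thus every assignment falsifies a clause, and $F$ is unsatisfiable. $\square$
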